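# Self-Adaptive Implicit Methods without Summability for Lipschitz Sectorial Variant Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adaptive implicit method of Ge and Han converges when the relative changes $\tau_k$ of its parameter and the relative errors $\eta_k$ of its subproblems satisfy $\sum(\tau_k+\eta_k^2)<\infty$. We replace this sum by a supremum for solvable problems whose mapping is Lipschitz continuous and sectorial, provided the parameter stays in a fixed positive interval $[\beta_L,\beta_U]$. This class contains all Lipschitz gradients of convex functions and many mappings without a potential. If $1/\ell$ is the cocoercivity modulus, a constant bound $\tau_k+\eta_k^2\le\delta\beta_L/(\beta_L+\ell)$ makes the residuals square summable, with no correction step. For a bounded solution set the best residual is $O(1/k)$, and the iterates converge if, in addition, the solution is unique or a Hölder error bound holds. The dependence on $\ell$ is optimal for both $\tau_k$ and $\eta_k$. For a fixed parameter $\beta$, relaxation factor $\gamma$ and sector constant, the critical error tolerance is asymptotic to $\gamma\sqrt{(2-\gamma)\beta/\ell}$ as $\ell/\beta\to\infty$.

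## 1. Introduction

Given a nonempty closed convex set $\Omega\subset\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, the variant variational inequality $\mathrm{VVI}(\Omega,F)$ asks for a point $u$ with

$$F(u)\in\Omega,\qquad (v-F(u))^\top u\ge0\quad\forall v\in\Omega. \tag{1.1}$$

For any $\beta>0$, its solutions are the zeros of the residual $e(u,\beta)=F(u)-P_\Omega[F(u)-\beta u]$. Building on He [2] and He, Liao and Wang [3], Ge and Han [1] fix $\gamma\in(0,2)$ and accept any $u^{k+1}$ for which

$$\theta_k:=F(u^{k+1})-F(u^k)+\beta_k(u^{k+1}-u^k)+\gamma e(u^k,\beta_k) \tag{1.2}$$

satisfies $\|\theta_k\|\le\eta_k\|e(u^k,\beta_k)\|$. They then change $\beta_k$ by a factor of at most $1+\tau_k$. For monotone $F$ they prove convergence under the condition

$$\sum_k(\tau_k+\eta_k^2)<\infty. \tag{1.3}$$

Condition (1.3) eventually switches off both practical features of the method: the parameter must freeze, and the subproblems must be solved ever more accurately. One would prefer to reduce each inner residual by a fixed factor and to keep adapting. Indeed, the first experiment in [1] uses a constant $\tau_k$.

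Summability conditions of this kind go back to Rockafellar [4] and, for Douglas–Rachford splitting, to Eckstein and Bertsekas [5]. They remain the usual safeguard for varying parameters [6, 7]. The analysis in [8] relaxes them, but assumes bounded iterates. Constant relative tolerances are available for modified methods that contain a correction step [9, 10].

For uncorrected methods, a perturbation argument works when the exact iteration is a contraction (see, for example, [11]). Convex minimization has a descent function when $\beta$ exceeds the Lipschitz constant [12]. Closest to our results is the work of Yue et al. [13], who obtain a constant inner reduction factor for ADMM applied to the LASSO by using the structure of its least-squares term.

We treat the unmodified method, for nonlinear mappings that need not be gradients and parameters of any size. The relevant property is the following. For points $(x_i,v_i)$ in the graph of an operator, put

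$$c_{ij}=\tfrac12(v_i+v_j)^\top(x_j-x_i),\qquad m_{ij}=(v_i-v_j)^\top(x_i-x_j).$$

We call a monotone operator **$a$-sectorial** if any three points of its graph satisfy

$$|c_{12}+c_{23}+c_{31}|\le a\,(m_{12}+m_{23}+m_{31}). \tag{1.4}$$

This is a symmetric variant of the angle-boundedness of Brézis and Browder [14]. Every subdifferential of a convex function is $\frac12$-sectorial.

It costs nothing to study the more general inclusion

$$0\in F(u)+B(u), \tag{1.5}$$

with $B$ maximal monotone. Problem (1.1) is the case in which $B$ is the subdifferential of the support function of $-\Omega$. Classical variational inequalities and composite convex minimization are also covered. Two assumptions are in force throughout.

**Assumption A.** The solution set $\Omega^*$ of (1.5) is nonempty.

**Assumption B.** $F$ is Lipschitz continuous, and $F$ and $B$ are $a$-sectorial for some $a\ge\frac12$.

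For (1.1), the requirement on $B$ is automatic. By Lemma 2.2, Assumption B provides a number $\ell>0$ such that

$$\|F(u)-F(u')\|^2\le\ell\,(F(u)-F(u'))^\top(u-u')\qquad\forall u,u'. \tag{1.6}$$

For gradients, $\ell$ can be taken to be the Lipschitz constant [15].

Let $\beta_k\in[\beta_L,\beta_U]$ and $\lambda=1+\ell/\beta_L$. Our main result, Theorem 4.2, is that the residuals are square summable as soon as

$$\sup_k(\tau_k+\eta_k^2)\le\delta/\lambda, \tag{1.7}$$

where $\delta>0$ depends only on $a$, $\gamma$ and $\beta_U/\beta_L$. The power of $\lambda$ cannot be improved for either sequence. For fixed $\beta$ and $\gamma$, the critical error tolerance has order $1/(a+\sqrt\lambda)$. Hence neither part of Assumption B can be dropped from a uniform guarantee.

Since $F$ need not have a potential, we do not use a descent function. We estimate the circulation around closed orbits instead. The resulting inequality is a nonlinear, discrete counterpart of de Simon's maximal regularity theorem [16]. Its proof borrows the Hilbert transform device of Kaplan [17] and the use of monotonicity at all time lags from Zames and Falb [18].

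Section 2 contains the tools, and Section 3 proves the inequalities for closed orbits. Section 4 derives the convergence results. Section 5 shows that the bounds are sharp, and Section 6 concludes.

## 2. Preliminaries

We use the Euclidean norm. The version in [1] with a symmetric positive definite matrix $M$ reduces to this one on replacing $u,F,\Omega$ by $M^{-1/2}u,M^{1/2}F,M^{1/2}\Omega$. This substitution leaves $a$ unchanged.

For each $u$ and $\beta>0$, there is a unique pair $(y,w)$ with $w\in B(y)$ and $\beta y+w=\beta u-F(u)$. Define

$$e(u,\beta):=F(u)+w=\beta(u-y). \tag{2.1}$$

This vector vanishes exactly on $\Omega^*$. For (1.1) we have $w=-P_\Omega[F(u)-\beta u]$, so the two definitions of $e$ agree.

The mapping $u\mapsto z=F(u)+\beta u$ is a bijection of $\mathbb R^n$ with a $1/\beta$-Lipschitz inverse. We write $\mathcal E_\beta(z)=e(u,\beta)$. The iteration $z\mapsto z-\gamma\mathcal E_\beta(z)$ is the relaxed Douglas–Rachford method.

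**Lemma 2.1.** *The mapping $\mathcal E_\beta$ is firmly nonexpansive, so $I-\gamma\mathcal E_\beta$ is nonexpansive. Moreover,*

$$\|e(u,\beta')-e(u,\beta)\|\le|\beta'/\beta-1|\,\|e(u,\beta)\|. \tag{2.2}$$

*Proof.* For two points with the same $\beta$, (2.1) gives

$$(z-z')^\top(e-e')-\|e-e'\|^2=\beta\big[(F(u)-F(u'))^\top(u-u')+(w-w')^\top(y-y')\big]\ge0. \tag{2.3}$$

For one point and two parameters, monotonicity of $B$ gives $(e'-e)^\top(e/\beta-e'/\beta')\ge0$. Equivalently, $\|e'-e\|^2\le(\beta'/\beta-1)(e'-e)^\top e$, which implies (2.2). □

**Lemma 2.2.**

(i) *Subdifferentials of convex functions are $\frac12$-sectorial.*

(ii) *A $\mu$-strongly monotone, $L$-Lipschitz mapping is $L/(2\mu)$-sectorial.*

(iii) *Sums of $a$-sectorial mappings are $a$-sectorial. If $G$ is $a$-sectorial, so is $u\mapsto A^\top G(Au+b)$.*

(iv) *An $a$-sectorial, $L$-Lipschitz mapping $F$ satisfies (1.6) with $\ell=(1+4a)^2L$.*

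*Proof.* (i) The subgradient inequalities give $|c_{ij}-f(x_j)+f(x_i)|\le m_{ij}/2$. Sum over the three sides.

(ii) Use the identity

$$2(c_{12}+c_{23}+c_{31})=(v_2-v_1)^\top(x_3-x_1)-(v_3-v_1)^\top(x_2-x_1). \tag{2.4}$$

Its right side is at most $2L\|x_2-x_1\|\|x_3-x_1\|\le(L/\mu)(m_{12}+m_{13})$ in absolute value.

(iii) The quantities $c_{ij}$ and $m_{ij}$ are additive. For the composition, they equal those of $G$ at the points $Ax_i+b$.

(iv) At a point of differentiability, let $S$ and $K$ be the symmetric and skew parts of $F'$. Shrinking triangles in (1.4) and (2.4) gives

$$|y^\top Kx|\le a\big[x^\top Sx+y^\top Sy+(x-y)^\top S(x-y)\big].$$

Average over $\pm y$ and rescale $x$ and $y$ to get $|y^\top Kx|\le4a(x^\top Sx)^{1/2}(y^\top Sy)^{1/2}$. Hence $\|F'x\|^2\le(1+4a)^2L\,x^\top F'x$. By Rademacher's theorem this can be integrated along almost every segment. Jensen's inequality and continuity then give (1.6). □

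Thus the class includes the mappings $A^\top G(Au)$ with $G$ strongly monotone and Lipschitz, which occur in asymmetric traffic assignment. In general these are neither gradients nor strongly monotone.

For $N$-periodic sequences of vectors, write

$$\Delta p_k=p_{k+1}-p_k,\quad \bar p_k=\tfrac12(p_k+p_{k+1}),\quad \langle p,q\rangle=\sum_{k=1}^Np_k^\top q_k,\quad |p|=\langle p,p\rangle^{1/2}.$$

Summation by parts gives

$$\langle\bar p,\Delta q\rangle=-\langle\Delta p,\bar q\rangle,\qquad \langle p,\Delta p\rangle=-\tfrac12|\Delta p|^2. \tag{2.5}$$

We also need the symmetric positive semidefinite form

$$Q(p,q)=2\sum_{j=0}^\infty2^{-j}\sum_{k=1}^N(p_{k+2^j}-p_k)^\top(q_{k+2^j}-q_k).$$

**Lemma 2.3.** *If $(x_k,v_k)$ is a periodic sequence in the graph of an $a$-sectorial operator, then*

$$|\langle\bar v,\Delta x\rangle|\le a\,Q(x,v).$$

*Proof.* Put $C_l=l^{-1}\sum_{k=1}^Nc_{k,k+l}$ and $M_l=l^{-1}\sum_{k=1}^Nm_{k,k+l}$. Apply (1.4) to the indices $k,k+l,k+2l$, sum over $k$, and divide by $2l$. The result is

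$$|C_l-C_{2l}|\le a(M_l+M_{2l}).$$

By periodicity, $C_l\to0$ as $l\to\infty$. Summing over $l=1,2,4,\dots$ gives $|C_1|\le2a\sum_jM_{2^j}$, which is the assertion. □

**Lemma 2.4.** *If periodic sequences satisfy $\Delta p=-hq+r$ with a constant $h$, then*

$$Q(p,q)\le\tfrac h2Q(q,q)+12|r|\,|q|. \tag{2.6}$$

*In particular, for all periodic $p$ and $q$,*

$$|Q(p,q)|\le12|\Delta p|\,|q|. \tag{2.7}$$

*Proof.* Take the unitary discrete Fourier transform, under which the shift acts as multiplication by an $N$th root of unity $\zeta$. Then

$$Q(p,q)=\sum_{\zeta\ne1}\psi(\zeta)\operatorname{Re}\big(\hat q(\zeta)^*\hat p(\zeta)\big),\qquad \psi(\zeta)=2\sum_{j\ge0}2^{-j}|\zeta^{2^j}-1|^2.$$

Let $t=|\zeta-1|$ and $t_j=2^{j-1}t$. Since $|\zeta^l-1|\le\min\{lt,2\}$,

$$\psi(\zeta)\le4t\sum_j\min\{t_j,1/t_j\}\le12t.$$

Now $\hat p=(\hat r-h\hat q)/(\zeta-1)$ and $\operatorname{Re}(\zeta-1)^{-1}=-\frac12$. Therefore

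$$\operatorname{Re}(\hat q^*\hat p)\le\tfrac h2\|\hat q\|^2+\|\hat r\|\,\|\hat q\|/t.$$

Multiply by $\psi$, sum, and apply the Cauchy–Schwarz inequality to get (2.6). For (2.7), take $h=0$ and replace $q$ by $\pm q$. □

## 3. Inexact Implicit Method and Cycle Inequalities

### 3.1. Self-Adaptive Inexact Implicit Method

(S0) Choose $\gamma\in(0,2)$, $0<\beta_L\le\beta_0\le\beta_U$ and $u^0\in\mathbb R^n$.

(S1) With $e_k=e(u^k,\beta_k)$, find $u^{k+1}$ such that the error (1.2) satisfies $\|\theta_k\|\le\eta_k\|e_k\|$.

(S2) Choose any $\beta_{k+1}\in[\beta_L,\beta_U]$ with $(1+\tau_k)^{-1}\le\beta_{k+1}/\beta_k\le1+\tau_k$. Increase $k$ and return to (S1).

Step (S2) allows every adaptive rule, including the balancing rule of [1] truncated to $[\beta_L,\beta_U]$. By (S1) and monotonicity,

$$\beta_k\|u^{k+1}-u^k\|\le(\gamma+\eta_k)\|e_k\|. \tag{3.1}$$

### 3.2. Cycle Inequalities

A **$\tau$-path** is any sequence $(u^k,\beta_k)$ whose parameters obey (S2) with $\tau_k=\tau$. Its points are unrestricted, and its errors $\theta_k$ are defined by (1.2). A **$\tau$-cycle** is a periodic $\tau$-path. We show that the errors on a cycle cannot be small compared with the residuals.

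Fix a cycle. Let $F_k=F(u^k)$ and $s_k=e_k/\beta_k$. The points $y=u-s$, $w=e-F$ then lie in the graph of $B$. By (2.5), the total circulation of the two operators is

$$\mathcal C:=\langle\bar F,\Delta u\rangle+\langle\bar w,\Delta y\rangle=\langle\bar e,\Delta u\rangle+\langle\Delta w,\bar s\rangle. \tag{3.2}$$

Put $\rho_k=(\beta_k/\beta_{k+1}-1)e_{k+1}$. Then $|\rho|\le\tau|e|$ and $\beta_k\Delta s_k=\Delta e_k+\rho_k$. Using (1.2), we find

$$\beta_k(\Delta F_k^\top\Delta u_k+\Delta w_k^\top\Delta y_k)=\Delta e_k^\top(\theta_k-\gamma e_k)-\|\Delta e_k\|^2-\Delta w_k^\top\rho_k.$$

Sum over a period, and use (2.5) and the monotonicity of $B$. With $c=2-\gamma$, this gives

$$\sum_k\beta_k\Delta F_k^\top\Delta u_k+\frac c2|\Delta e|^2\le\langle\theta,\Delta e\rangle-\langle\Delta w,\rho\rangle. \tag{3.3}$$

We begin with a constant parameter.

**Lemma 3.1.** *If $\beta_k\equiv\beta$ and $\lambda=1+\ell/\beta$, every cycle satisfies $|e|\le\Gamma_0|\theta|$, where*

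$$\Gamma_0=\frac1\gamma\left(\sqrt{\frac{\lambda}{2-\gamma}}+12a+2+\frac2{2-\gamma}\right). \tag{3.4}$$

*Proof.* After dividing $F$ and $B$ by $\beta$, we may assume that $\beta=1$. Then $s=e$ and $\rho=0$, and $z=u+F$ satisfies $\Delta z=-\gamma e+\theta$. From (3.3),

$$|\Delta e|\le\frac{2|\theta|}c,\qquad 0\le\langle\Delta F,\Delta u\rangle\le\frac{|\theta|^2}{2c}. \tag{3.5}$$

Lemma 2.3, the identity (2.3), and (2.6) with $h=\gamma<2$ give

$$|\mathcal C|\le a[Q(u,F)+Q(y,w)]=a[Q(z,e)-Q(e,e)]\le12a|\theta|\,|e|.$$

By (3.2) and (2.5), $\mathcal C=\langle\bar e,\Delta u-\Delta F\rangle$. Write $\gamma\bar e=-\Delta z+\xi$, where $\xi=\theta+\frac\gamma2\Delta e$. We have

$$|\xi|\le2|\theta|/c,\qquad |\Delta u-\Delta F|\le|\Delta z|,\qquad \gamma|e|\le|\Delta z|+|\theta|.$$

It follows that

$$|\Delta u|^2-|\Delta F|^2=\langle\xi,\Delta u-\Delta F\rangle-\gamma\mathcal C\le\frac2c|\theta||\Delta z|+12a|\theta|\big(|\Delta z|+|\theta|\big). \tag{3.6}$$

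On the other hand, (1.6) and (3.5) yield

$$|\Delta u|^2-|\Delta F|^2=|\Delta z|^2-2|\Delta F|^2-2\langle\Delta F,\Delta u\rangle\ge|\Delta z|^2-\frac\lambda c|\theta|^2.$$

With $b=2/c+12a$, these two inequalities imply

$$|\Delta z|^2\le b|\theta||\Delta z|+(\lambda/c+b)|\theta|^2.$$

Hence $|\Delta z|\le(b+\sqrt{\lambda/c}+1)|\theta|$. The claim follows from $\gamma|e|\le|\Delta z|+|\theta|$. □

*Remark 3.2.* The bound in (3.6) also holds for the absolute value of the left side, and it does not involve $\ell$. So any cycle with small relative errors has $|\Delta F|\approx\beta|\Delta u|$. This is the balance at which the adaptive rule of [1] aims.

When the parameter varies, the method moves at a varying speed, and the constant $h$ required in Lemma 2.4 is lost. We recover it by a change of time.

**Lemma 3.3.** *Let $\lambda=1+\ell/\beta_L$. There is $\delta>0$, depending only on $a$, $\gamma$ and $\kappa=\beta_U/\beta_L$, such that every $\tau$-cycle with $\tau\le\delta/\lambda$ satisfies*

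$$|e|\le\tfrac12\sqrt{\lambda/\delta}\;|\theta|.$$

*Proof.* Normalize $\beta_L=1$. The constants implied by $\lesssim$ and $O(\cdot)$ below depend only on $a,\gamma,\kappa$. By (3.3) and (1.6),

$$\frac{|\Delta F|^2}\lambda+\frac c2|\Delta e|^2\le(|\theta|+\tau|e|)|\Delta e|+\tau|e||\Delta F|.$$

Thus $\lambda^{-1/2}|\Delta F|+|\Delta e|\lesssim|\theta|+\sqrt\lambda\,\tau|e|$, and so

$$|\theta|+|\Delta e|+|\Delta F|+|\Delta w|\lesssim X:=\sqrt\lambda\,|\theta|+\lambda\tau|e|. \tag{3.7}$$

We claim that $|e|\lesssim X$. In proving this we may assume that $X\le|e|$.

By (1.2), $\Delta u=-\gamma s+r$ with $r_k=(\theta_k-\Delta F_k)/\beta_k$. Hence $|r|\lesssim X$ and $|\Delta u|\lesssim|e|$. Formula (3.2) now gives $\mathcal C=-\gamma\langle e,s\rangle+O(X|e|)$. Since $\langle e,s\rangle\ge|e|^2/\kappa$,

$$|e|^2\lesssim|\mathcal C|+X|e|. \tag{3.8}$$

Let $R\ge\kappa$ and $n_k=\lceil R/\beta_k\rceil$. For a periodic sequence $p$, let $p^\sharp$ be obtained by repeating each $p_k$ exactly $n_k$ times. Then $|\Delta p^\sharp|=|\Delta p|$ and $|p^\sharp|\le\sqrt{2R}\,|p|$. Repetition does not change circulations, so Lemma 2.3 gives

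$$|\mathcal C|\le a\big[Q(u^\sharp,F^\sharp)+Q(y^\sharp,w^\sharp)\big]=a\big[Q(u^\sharp,e^\sharp)-Q(s^\sharp,w^\sharp)\big]. \tag{3.9}$$

Let $\tilde u$ take the values $u^k+(i/n_k)\Delta u_k$, $0\le i<n_k$, on the $k$th block. Then $|u^\sharp-\tilde u|\lesssim\sqrt R\,|e|$. By (2.7), the symmetry of $Q$, and (3.7),

$$|Q(s^\sharp,w^\sharp)|+|Q(u^\sharp-\tilde u,e^\sharp)|+Q(e^\sharp,e^\sharp)\lesssim\sqrt R\,X|e|. \tag{3.10}$$

On the $k$th block, $\Delta\tilde u=-\gamma e_k/(\beta_kn_k)+r_k/n_k$, and $R\le\beta_kn_k\le R+\kappa$. Consequently

$$\Delta\tilde u=-\frac\gamma Re^\sharp+\tilde r,\qquad |\tilde r|\lesssim\sqrt R\left(\frac{|e|}{R^2}+\frac XR\right).$$

Apply (2.6) with $h=\gamma/R$ to obtain $Q(\tilde u,e^\sharp)\lesssim|e|^2/R+X|e|$. Together with (3.8)–(3.10), this yields

$$|e|^2\lesssim\frac{|e|^2}R+\sqrt R\,X|e|.$$

Fixing $R$ sufficiently large proves the claim, say $|e|\le C_1X$ with $C_1\ge1$.

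Finally, take $\delta=1/(16C_1^2)$. Then $C_1\lambda\tau\le\frac12$, so $|e|\le2C_1\sqrt\lambda\,|\theta|$, as required. □

## 4. Convergence Analysis

To apply the cycle inequalities to a run of the method, we close the run into a cycle through a solution.

**Lemma 4.1.** *Suppose that every $\tau$-cycle satisfies $|e|\le\Gamma|\theta|$. Then every $\tau$-path satisfies, for $K\le K'$,*

$$\sum_{k=K}^{K'}\|e_k\|^2\le\Gamma^2\left(\sum_{k=K}^{K'-1}\|\theta_k\|^2+18\,\|e_K\|\,d_K\right), \tag{4.1}$$

*where $d_K$ is the distance from $z_K=F(u^K)+\beta_Ku^K$ to the zeros of $\mathcal E_{\beta_K}$. Also, $d_K\le(\ell+\beta_K)\operatorname{dist}(u^K,\Omega^*)$.*

*Proof.* The last statement follows from (1.6). For a constant parameter, a step from $z$ to $z'$ has error $z'-z+\gamma\mathcal E_\beta(z)$.

We first build a path from a solution to $z_K$, with parameter $\beta_K$. For $t=0,1,\dots$, let $p_t$ be the unique solution of

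$$p_t+tg_t=z_K,\qquad g_t=\mathcal E_{\beta_K}(p_t).$$

Monotonicity between $p_t$ and $z_K$ gives $\|g_t\|\le\|e_K\|$. Monotonicity between $p_t$ and the zero $z^\circ$ nearest to $z_K$ gives

$$\|p_t-z^\circ\|^2+t^2\|g_t\|^2\le d_K^2.$$

So $\{p_t\}$ has a cluster point $p_\infty$, which is a zero of $\mathcal E_{\beta_K}$ and corresponds to some $u^*\in\Omega^*$.

Since $p_t+(t-1)g_t=z_K-g_t$ and resolvents are nonexpansive, $\|p_t-p_{t-1}\|\le\|g_t\|$. The step from $p_t$ to $p_{t-1}$ therefore has error at most $3\|g_t\|$. The squared errors along $p_T,p_{T-1},\dots,p_0=z_K$ sum to at most

$$9\int_0^\infty\min\{\|e_K\|,d_K/t\}^2\,dt=18\|e_K\|d_K.$$

For suitable $T$, the initial step from $p_\infty$ to $p_T$ has arbitrarily small error.

Next we return from $u^{K'}$ to $u^*$, with parameter $\beta=\beta_{K'}$. Let $z^*=F(u^*)+\beta u^*$, $q_0=z_{K'}$ and $\varepsilon\in(0,1)$, and define

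$$q_{i+1}-z^*=(1-\varepsilon)\big(q_i-\gamma\mathcal E_\beta(q_i)-z^*\big).$$

By Lemma 2.1, $\|q_i-z^*\|\le(1-\varepsilon)^i\|q_0-z^*\|$, and the $i$th error is at most $\varepsilon\|q_i-z^*\|$. The squared errors thus sum to at most $\varepsilon\|q_0-z^*\|^2$. After sufficiently many steps, we jump to $z^*$ with arbitrarily small error.

Finally, stay at $u^*$ and run through the parameters $\beta_{K'},\dots,\beta_K$ in this order. These steps have zero error. Together with the given path, the three pieces form a $\tau$-cycle. Apply the hypothesis to it and let the arbitrarily small terms tend to zero. □

We can now prove the main result.

**Theorem 4.2.** *Let Assumptions A and B hold, and let $\lambda$ and $\delta$ be as in Lemma 3.3. Suppose that a run of the method satisfies*

$$\tau_k+\eta_k^2\le\delta/\lambda\quad\text{for all large }k.$$

(a) *We have $\sum_k\|e_k\|^2<\infty$, and every cluster point of $\{u^k\}$ is a solution.*

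(b) *If $\Omega^*$ is bounded, then $\{u^k\}$ is bounded and $\operatorname{dist}(u^k,\Omega^*)\to0$. In particular, the sequence converges if the solution is unique.*(c) *If $\{u^k\}$ is bounded, then*

$$\sum_{k\ge K}\|e_k\|^2=O(1/K),\qquad \min_{k\le K}\|e_k\|=O(1/K).$$

(d) *Suppose that $\{u^k\}$ lies in a bounded set on which $\operatorname{dist}(u,\Omega^*)\le C\|e(u,\beta_L)\|^\alpha$ for some $C,\alpha>0$. Then $\sum_k\|u^{k+1}-u^k\|<\infty$, and $\{u^k\}$ converges to a solution.*

*Proof.* (a) Use Lemma 4.1 with $\tau=\delta/\lambda$ and $\Gamma=\frac12\sqrt{\lambda/\delta}$. For large $k$ we have $\Gamma\eta_k\le\frac12$, so the error sum in (4.1) can be absorbed into the left side. Letting $K'\to\infty$, we obtain for all large $K$

$$S_K:=\sum_{k\ge K}\|e_k\|^2\le C_2\|e_K\|\operatorname{dist}(u^K,\Omega^*), \tag{4.2}$$

with $C_2=24\Gamma^2(\ell+\beta_U)$. In particular, $S_K$ is finite. By (2.2), $\|e(u^k,\beta_L)\|\le2\|e_k\|\to0$. Continuity gives the statement about cluster points.

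(b) Write $\mathcal E=\mathcal E_{\beta_L}$ and $x_k=F(u^k)+\beta_Lu^k$. Suppose that $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to d$ along a subsequence. Since $\mathcal E(x_k)\to0$, monotonicity gives $\mathcal E(x)^\top d\le0$ for every $x$. For a zero $x^*$ and $t>0$, firm nonexpansiveness then gives

$$\|\mathcal E(x^*+td)\|^2\le t\,\mathcal E(x^*+td)^\top d\le0.$$

So the zero set contains a ray, which contradicts the boundedness of $\Omega^*$. Hence $\{u^k\}$ is bounded, and the rest follows from (a).

For the remaining parts we may assume that $S_k>0$ for all $k$, since otherwise the sequence is eventually constant.

(c) By (4.2), $S_k\le C_3\|e_k\|$ for large $k$. Therefore

$$\frac1{S_{k+1}}-\frac1{S_k}\ge\frac{\|e_k\|^2}{S_k^2}\ge\frac1{C_3^2}, \tag{4.3}$$

which gives $S_K=O(1/K)$. Also, $K\min_{K\le k<2K}\|e_k\|^2\le S_K$.

(d) Now (4.2) gives $S_k^{1/(1+\alpha)}\le C_4\|e_k\|$ for large $k$. With $\nu=\alpha/(1+\alpha)$, concavity yields

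$$S_k^\nu-S_{k+1}^\nu\ge\nu S_k^{\nu-1}\|e_k\|^2\ge(\nu/C_4)\|e_k\|.$$

Thus $\sum\|e_k\|<\infty$, and (3.1) completes the proof. □

The last step is the usual Łojasiewicz argument, with $S_k$ in place of an objective function. The error bound in (d) holds on bounded sets for (1.1) whenever $\Omega$ is semialgebraic and $F$ is analytic or semialgebraic, by the Łojasiewicz inequality for continuous subanalytic functions [19]. The admissible tolerances do not depend on its constants.

Theorem 4.2 applies to all sequences with $\tau_k\to0$ and $\eta_k\to0$, however slowly. Such a choice requires no knowledge of $a$ or $\ell$. When the parameters converge, as they do under the safeguard of [1], the tolerance is explicit.

**Theorem 4.3.** *Let Assumptions A and B hold, and let $\beta_k\to\beta$. If $\limsup\eta_k<1/\Gamma_0$, with $\Gamma_0$ given by (3.4) for $\lambda=1+\ell/\beta$, then conclusions (a)–(d) hold.*

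*Proof.* Regard $\{u^k\}$ as a path with constant parameter $\beta$. Its residuals and errors are

$$\tilde e_k=e(u^k,\beta),\qquad \tilde\theta_k=\theta_k+(\beta-\beta_k)(u^{k+1}-u^k)+\gamma(\tilde e_k-e_k).$$

By (2.2) and (3.1), $\|\tilde e_k-e_k\|\le o(1)\|e_k\|$ and $\|\tilde\theta_k\|\le(\eta_k+o(1))\|\tilde e_k\|$. Apply Lemmas 3.1 and 4.1 with the parameter interval $\{\beta\}$. The error sum can again be absorbed, which gives (4.2) with a different constant. The rest of the preceding proof is unchanged. □

The argument also gives a last-iterate rate for the exact method.

**Corollary 4.4.** *Under Assumptions A and B, the exact method with any fixed $\beta>0$ satisfies*

$$\|e_{2K}\|\le18\,\Gamma_0^2\,d_0/K\qquad(K\ge1).$$

*Proof.* By Lemma 2.1, $d_k$ and $\|e_k\|$ are nonincreasing. Lemma 4.1 gives $S_k\le C_3\|e_k\|$ for all $k$, with $C_3=18\Gamma_0^2d_0$. By (4.3), $K\|e_{2K}\|^2\le S_K\le C_3^2/K$. □

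Davis and Yin [20] obtained the rate $o(1/K)$ for convex minimization with one smooth term and a sufficiently small step $1/\beta$. Corollary 4.4 needs neither a potential nor a restriction on the step.

*Remark 4.5.* At the warm start $u^{k+1}=u^k$, the error (1.2) equals $\gamma e_k$. So (S1) with $\eta_k\equiv\eta$ asks only that the inner residual be reduced by the fixed factor $\eta/\gamma$. Any inner solver with a uniform linear rate achieves this in a number of steps that does not grow with $k$.

## 5. Sharpness of the Bounds

All examples in this section are variant variational inequalities with a linear mapping, a subspace $\Omega$, and the unique solution $0$. We fix $\gamma\in(0,2)$.

For $a\ge\frac12$ and $\lambda>1$, consider all problems (1.1) that satisfy Assumptions A and B and (1.6) with $\ell=(\lambda-1)\beta$. Let $\eta^*(a,\lambda)$ be the supremum of those $\eta$ for which every run on every such problem, with $\beta_k\equiv\beta$ and $\eta_k\equiv\eta$, has $e_k\to0$.

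**Theorem 5.1.** *Up to constant factors depending only on $\gamma$,*

$$\eta^*(a,\lambda)\asymp\frac1{a+\sqrt\lambda}.$$

*Moreover, for every fixed $a\ge\frac12$,*

$$\lim_{\lambda\to\infty}\sqrt\lambda\;\eta^*(a,\lambda)=\gamma\sqrt{2-\gamma}. \tag{5.1}$$

*Proof.* Theorem 4.3 gives $\eta^*\ge1/\Gamma_0$, which proves both lower bounds.

For the upper bounds, take $\beta=1$ and identify $\mathbb C^m$ with $\mathbb R^{2m}$. Suppose that $\mathcal E_1$ is complex linear and has an eigenvector $z_0$ with eigenvalue $\mu\notin\{0,1/\gamma\}$. Put $\zeta=(1-\gamma\mu)/|1-\gamma\mu|$ and $z_k=\zeta^kz_0$. Then $\|e_k\|$ is a positive constant, and $\theta_k=(\zeta-1+\gamma\mu)z_k$. Hence

$$\eta^*\le\frac{1-|1-\gamma\mu|}{|\mu|}. \tag{5.2}$$

First let $\Omega=\{0\}\subset\mathbb C$ and $F(u)=\sigma u$, where $\sigma=\varepsilon(\cos\phi+i\sin\phi)$, $0<\phi<\pi/2$ and $\tan\phi=2\sqrt3\,a$. By (2.4), the left side of (1.4) is $2\varepsilon\sin\phi$ times the area of the triangle. The sum of the squared sides of a triangle is at least $4\sqrt3$ times its area, so $F$ is $a$-sectorial. Condition (1.6) holds for small $\varepsilon$, and $\mu=\sigma/(1+\sigma)$. Letting $\varepsilon\to0$ in (5.2) gives

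$$\eta^*\le\gamma\cos\phi=\frac\gamma{\sqrt{1+12a^2}}. \tag{5.3}$$

Next consider

$$F(u)=(\ell u_1,0)^\top,\qquad \Omega=\mathbb R\,(\cos\phi,\sin\phi)^\top. \tag{5.4}$$

Here $F$ is the gradient of a convex quadratic. With $p=\ell/(\ell+\beta)$, the matrix of $\mathcal E_\beta$ is

$$A_\beta=\begin{pmatrix}1-p+(2p-1)\sin^2\phi&\sin\phi\cos\phi\\(1-2p)\sin\phi\cos\phi&\sin^2\phi\end{pmatrix}. \tag{5.5}$$

Thus $\det A_\beta=p\sin^2\phi$ and $\operatorname{tr}A_\beta=1-p+2\det A_\beta$.

For $\beta=1$ we have $1-p=1/\lambda$. For large $\lambda$, choose $\phi$ so that $\det A_1=1/((2-\gamma)\lambda)$. The trace is then $O(1/\lambda)$, so the eigenvalues are nonreal. They satisfy

$$|\mu|^2=\frac1{(2-\gamma)\lambda},\qquad |1-\gamma\mu|^2=1-\frac{2\gamma}\lambda.$$

Applying (5.2) to the complexification of (5.4), a problem in $\mathbb R^4$, gives

$$\eta^*\le\sqrt{(2-\gamma)\lambda}\,\Big(1-\sqrt{1-2\gamma/\lambda}\Big)=\frac{\gamma\sqrt{2-\gamma}+o(1)}{\sqrt\lambda}.$$

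This bound and (5.3) prove both assertions. □

The constant in (5.1) is largest at $\gamma=4/3$ and tends to zero as $\gamma\to2$. So the choice of $\gamma$ near $2$ recommended in [1] reduces the tolerance to inner errors when $\ell/\beta$ is large.

We turn to the rate at which the parameter may change.

**Theorem 5.2.** *There is a constant $C$, depending only on $\gamma$, with the following property. For every sufficiently large $\ell$, some problem of the form (5.4) has an exact run with $\beta_k\in[\frac12,2]$ and $\tau_k\le C/\ell$ whose iterates and residuals are unbounded.*

*Proof.* Let $N=\lfloor\sqrt\ell\rfloor$, $\phi=\pi/(\gamma N)$, and

$$\beta_k=\exp\left(\frac\Lambda N\sin\frac{2\pi k}N\right),$$

where $\Lambda$ will be fixed below. We take $N$ large in terms of $\Lambda$. Then $\beta_k\in[\frac12,2]$, the choice $\tau_k=7\Lambda/N^2$ is admissible, and all $O$-constants below depend only on $\gamma$.

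The vectors $z_k=F(u^k)+\beta_ku^k$ satisfy $z_{k+1}=D_k(I-\gamma A_{\beta_k})z_k$, where

$$D_k=\operatorname{diag}\left(\frac{\ell+\beta_{k+1}}{\ell+\beta_k},\frac{\beta_{k+1}}{\beta_k}\right)=I+\frac{2\pi\Lambda}{N^2}\cos\frac{2\pi k}N\operatorname{diag}(0,1)+O(N^{-2}).$$

By (5.5), $I-\gamma A_{\beta_k}=U+O(N^{-2})$, where $U$ is the rotation through $\pi/N$. Put $x_k=U^{-k}z_k$ and $v_k=(\sin(\pi k/N),\cos(\pi k/N))^\top$. Then

$$x_{k+1}=\left(I+\frac{2\pi\Lambda}{N^2}\cos\frac{2\pi k}N\,v_kv_k^\top+O(N^{-2})\right)x_k.$$

Since $\sum_{k=0}^{N-1}\cos(2\pi k/N)\,v_kv_k^\top=\frac N4\operatorname{diag}(-1,1)$ and $U^N=-I$,

$$z_N=-\left(I+\frac WN\right)z_0,\qquad W=\frac{\pi\Lambda}2\operatorname{diag}(-1,1)+O(1).$$

Fix $\Lambda$ so large that $\det W<0$. Then $W$ has a positive eigenvalue. If $z_0$ is a corresponding eigenvector, $\|z_{jN}\|$ grows geometrically in $j$. So do the residuals, because $A_1$ is invertible. □

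These parameters are allowed by (S2). We do not claim that the particular balancing rule of [1] generates them.

## 6. Conclusions

For solvable Lipschitz sectorial problems with the parameter kept in a fixed positive interval, the self-adaptive implicit method drives its residual to zero without either summability condition. Relative errors of order $\lambda^{-1/2}$ and relative parameter changes of order $\lambda^{-1}$ are harmless, and both orders are optimal. The same holds for the Douglas–Rachford iteration (1.2) applied to (1.5).

Two limitations remain. Apart from the leading constant in (5.1), we have not optimized the constants, and our bounds do not certify the numerical values used in [1]. Also, convergence of the whole sequence is proved only for a unique solution or under the hypotheses of Theorem 4.2(d). We do not know whether Assumptions A and B together with (1.7) imply it.
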